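# A short error analysis of online outcome weighted learning with varying Gaussians and non-identical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome weighted learning estimates an individualized treatment rule by solving a weighted classification problem. Yang, Fan and Xiang recently obtained three learning-rate theorems for an online version in which the Gaussian kernel, the regularization parameter and the sampling distribution all change with time. This paper derives the three theorems from one short argument. The regularized error of a fixed function does not increase along the parameter schedule, so the iterates can be compared with a fixed function and no regularization path has to be tracked. The argument allows more parameter choices and gives faster rates. Two integrability conditions used tacitly in the original proofs are made explicit, and examples show that the theorems fail without them.

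**MR Subject Classification:** 68Q32, 68W27, 68W40.

**Keywords:** online learning, outcome weighted learning, varying Gaussian kernels, non-identical distributions, last iterate.

## §1 Introduction

An individualized treatment rule (ITR) assigns a treatment to a patient on the basis of covariates. Zhao et al. [21] recast the search for the best rule as classification weighted by clinical outcomes, an approach known as outcome weighted learning (OWL). A recent batch theory is given in [13]. For streaming data, online OWL with a fixed kernel was analyzed in [16]. Yang, Fan and Xiang [17] then allowed the bandwidth, the regularization parameter and the covariate distribution to vary. Their main results, Theorems 1–3 of [17], bound the excess error of the last iterate in three settings: squared losses, general losses with a smooth target, and general losses under a geometric noise condition.

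The only proof of these theorems that we know is the original one. It belongs to a line of work on fully online regularization [18], non-identical sampling [4] and varying Gaussians [3, 5, 12], and it follows the Hilbert space distance from the iterate to a moving reference function. The motion caused by the bandwidth (the variancing error) and by the regularization parameter (the drift error) must both be estimated. These estimates feed a recursion with free parameters, whose solution is converted from a distance into an excess error. The reference function also has two roles: it is a regularized minimizer in Lemmas 6 and 9 of [17], and an explicit convolution in Lemmas 2–5.

This paper makes two contributions. First, we give a proof with no variancing error, drift error, regularized minimizer or conversion from distance to error. It rests on the observation that the penalty $\lambda_t\|f\|_{\sigma_t}^2$ is nonincreasing in $t$. One telescoping inequality, applied to an approximant of the target and to the earlier iterates, then controls the last iterate. Second, this argument yields a single bound that contains all three theorems and improves their optimized rates.

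Several ingredients are borrowed, and we reprove them in the form needed.

- The passage from suffix averages to the last iterate is due to Shamir and Zhang [8], who trace it to [20]. It was used for a fixed kernel in [6, 7]. Geometric weights are standard in the analysis of stochastic gradient methods; see [11].
- The contraction argument that bounds the iterates comes from [18, 19] and is also used in [17].
- The treatment of non-identical marginals follows [4, 17].
- The Gaussian approximants follow [2, 10, 12, 15].

Beyond elementary analysis, the proofs quote only the Fourier formula for the Gaussian kernel norm.

Section 2 describes the algorithm, Section 3 states the assumptions and results, and Section 4 proves them. Section 5 discusses the two tacit conditions.

## §2 Methodology

Let $P$ be the law of $(X,A,R)$, where $X\in\mathcal X\subset\mathbb R^n$ is the covariate, $A\in\mathcal A=\{\pm1\}$ is the treatment, and $R\in\mathcal R\subset(0,M]$ is the outcome. The treatment is independent of $X$, with $\varrho=P(A=1)\in(0,1)$. Write $P_{\mathcal X}$ for the law of $X$ and $P_x$ for the conditional law of $(A,R)$ given $X=x$. Set

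$$w(a,r)=\frac{r}{a\varrho+(1-a)/2}\le\widetilde M:=\frac{M}{\min\{\varrho,1-\varrho\}}.$$

The value of an ITR $\mathcal D:\mathcal X\to\mathcal A$ is $\mathcal V(\mathcal D)=\mathbb E[w(A,R)I(A=\mathcal D(X))]$, and $\mathcal D^*$ denotes a maximizer.

**Definition 1.** A loss $\phi:\mathbb R\to\mathbb R_+$ is *admissible* if it is convex and $\phi'(0)$ exists and is negative.

Put $\bar p(x)=\mathbb E[R\mid X=x,A=1]$ and $\bar q(x)=\mathbb E[R\mid X=x,A=-1]$. The weighted generalization error is

$$\mathcal E(f)=\mathbb E[w(A,R)\phi(Af(X))]=\int_{\mathcal X}\big[\bar p\,\phi(f)+\bar q\,\phi(-f)\big]\,dP_{\mathcal X},\tag{1}$$

and $f_P^\phi$ denotes a measurable minimizer. For $\phi_{ls}(u)=(1-u)^2$ and $\phi_2(u)=(1-u)_+^2$, pointwise minimization gives $f_P^\phi=(\bar p-\bar q)/(\bar p+\bar q)$.

The observations $z_t=(x_t,a_t,r_t)$ are independent. As in [17], $x_t$ has law $P_{\mathcal X}^{(t)}$, while the conditional law $P_x$ is the same for all $t$. Let $w_t=w(a_t,r_t)$, and let $\mathcal E^{(t)}$ be the integral in (1) with $P_{\mathcal X}^{(t)}$ in place of $P_{\mathcal X}$.

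Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space on $\mathcal X$ of $K_\sigma(x,y)=\exp\{-|x-y|^2/(2\sigma^2)\}$. Each $K_\sigma(x,\cdot)$ is a unit vector, so $\sup|f|\le\|f\|_\sigma$. With the unitary Fourier transform,

$$\sigma^n\|f\|_\sigma^2=\inf\Big\{(2\pi)^{-n/2}\int_{\mathbb R^n}|\hat g(\omega)|^2e^{\sigma^2|\omega|^2/2}\,d\omega:\ g\in L^2(\mathbb R^n)\text{ continuous},\ g|_{\mathcal X}=f\Big\},\tag{2}$$

and $f\in\mathcal H_\sigma$ exactly when the right side is finite. See [14, Theorem 10.12] for $\mathbb R^n$ and [1, Part I, §5] for the restriction to $\mathcal X$.

**Definition 2** ([17]). The fully regularized online OWL algorithm starts at $f_1=0$ and sets

$$f_{t+1}=f_t-\eta_tG_t,\qquad G_t=w_t\,\phi'_-(a_tf_t(x_t))\,a_tK_{\sigma_t}(x_t,\cdot)+\lambda_tf_t,\tag{3}$$

where $\lambda_t=\lambda_1t^{-\gamma}$, $\sigma_t=t^{-\beta}$, $\eta_t=\eta_1t^{-\alpha}$ and $\alpha,\beta,\gamma>0$.

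Throughout, $C$ denotes a positive constant that may change from line to line. It does not depend on $t$, $T$, $\sigma$ or the sample.

## §3 Main results

### 3.1 Assumptions and comparison theorems

The assumptions come from [17]. For $0\le\zeta\le1$, the Hölder norm is $\|f\|_{C^\zeta}=\sup|f|+\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\zeta$.

**Assumption 1.** For some $b>0$, we have $\|P_{\mathcal X}^{(t)}-P_{\mathcal X}\|_{(C^\zeta(\mathcal X))^*}\le Ct^{-b}$ for all $t$.

**Assumption 2.** We have $\|P_x-P_y\|_{(C^\zeta(\mathcal A\times\mathcal R))^*}\le C|x-y|^\zeta$ for all $x,y\in\mathcal X$.

**Assumption 3.** The loss is admissible, and there are $p\ge0$, $N_1>0$ and $M_0\ge0$ such that

$$|\phi'_-(u)|\le N_1\max\{1,|u|\}^p\quad(u\in\mathbb R),\qquad|\phi'_-(u)-\phi'(0)|\le M_0|u|\quad(|u|\le1).$$

The further growth condition (12) of [17] is not needed. Convexity and Assumption 3 give

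$$0\le\frac{\phi'_-(u)-\phi'(0)}{u}\le L\max\{1,|u|\}^p\qquad(u\ne0)\tag{4}$$

with $L=M_0+2N_1$. For $\phi_{ls}$ and $\phi_2$ we take $p=1$, and (4) also holds with $L=2$.

The next condition, due to [12], is Assumption 5 of [17]. Let

$$\mathcal N_\varepsilon(x)=\inf\{|x-y|:y\in\mathcal X,\ |f_P^\phi(x)-f_P^\phi(y)|\ge\varepsilon\},\qquad\inf\emptyset=\infty.$$

**Assumption 4.** The set $\mathcal X$ is compact, and there are $C_1,\xi_1>0$ and $\xi_2\ge0$ such that

$$\int_{\mathcal X}\exp\{-\mathcal N_\varepsilon(x)^2/h^2\}\,dP_{\mathcal X}\le C_1h^{\xi_1}\varepsilon^{-\xi_2}$$

for all small $\varepsilon>0$ and all $0<h<1$.

The comparison theorems collected in [17, §3.1] have the form

$$\mathcal V(\mathcal D^*)-\mathcal V(\operatorname{sign}f)\le C\,[\mathcal E(f)-\mathcal E(f_P^\phi)]^{\chi}.$$

Here $\chi=1$ for the hinge and generalized DWD losses, and $\chi=(\tau+1)/(\tau+2)$ when $\phi''(0)>0$ and the Tsybakov condition holds with index $\tau$. By Jensen's inequality, they turn each rate below into a rate for the value function. They play no part in our proofs.

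### 3.2 Learning rates

Theorems 1, 2 and 3 of [17] concern the following three cases, respectively. To each we attach an approximation exponent $\nu$. For $s>0$, $1\le v<\infty$ and $\ell=\lfloor s\rfloor+1$, the space $\mathrm{Lip}^*(s,L^v)$ consists of the $f\in L^v(\mathbb R^n)$ with $\|\Delta_u^\ell f\|_{L^v}\le C|u|^s$ for all $u$, where $\Delta_u^\ell f(x)=\sum_{i=0}^\ell(-1)^{\ell-i}\binom\ell if(x+iu)$.

**(I)** The loss is $\phi_{ls}$ or $\phi_2$, the target $f_P^\phi$ has a bounded extension $\tilde f\in\mathrm{Lip}^*(s,L^2)$, and $P_{\mathcal X}$ has a bounded density. Put $\nu=2s$.

**(II)** The target has a bounded extension $\tilde f\in\mathrm{Lip}^*(s,L^v)$, and $dP_{\mathcal X}/dx\in L^{v'}$, where $1/v+1/v'=1$. If $\mathcal X$ is unbounded, $\tilde f$ also lies in $L^2(\mathbb R^n)$, which is automatic for $v\le2$. Put $\nu=s$.

**(III)** The target is bounded and Assumption 4 holds. Put $\nu=\xi_1/(1+\xi_2)$.

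**Remark 1.** The bounded density in (I) and the square integrability in (II) are not printed in the theorems of [17], but the proofs there rely on them. The first is needed when an $L^2(P_{\mathcal X})$ norm is replaced by a Lebesgue $L^2$ norm in [17, Lemma 3]. The second enters through the factor $\|\tilde f\|_{L^2(\mathbb R^n)}$ in [17, (31)]. Section 5 shows that the statements become false if these conditions are deleted.

**Theorem 1.** *Suppose that Assumptions 1–3 and one of* (I)–(III) *hold. Let $L$ satisfy* (4), *let $\beta=\gamma/(\nu+n)$, and let*

$$\lambda_1\ge\widetilde M|\phi'(0)|,\qquad0<\eta_1\le1/(\widetilde ML+\lambda_1).\tag{5}$$

*If*

$$\alpha+\gamma<1\qquad\text{and}\qquad\mu:=\min\{\alpha-2p\gamma,\ b-(p+1)\gamma-\zeta\beta\}>0,\tag{6}$$

*then*

$$\mathbb E\big[\mathcal E(f_{T+1})-\mathcal E(f_P^\phi)\big]=O\big(T^{-\nu\beta}+T^{-\mu}\log T\big).$$

To state the results of [17], put $c=1/(\nu+n)$. In the three cases this is the constant called $c_1$, $c$ and $c_2$ there. Define

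$$\begin{aligned}\theta=\min\big\{&2-2\alpha-(nc+2)\gamma,\quad\alpha-(1+nc)\gamma,\quad\alpha-(1+npc+2p)\gamma,\\&b-\big((p+1)(nc/2+1)+\zeta c+1\big)\gamma\big\}.\end{aligned}\tag{7}$$

In the three cases this equals their $\theta_1$, $\theta$ and $\theta_2$.

**Theorem 2** (Theorems 1–3 of [17]). *Suppose that Assumptions 1–3 hold and $\beta=c\gamma$.*

(i) *In case* (I), *let $\lambda_1=2\widetilde M$, $0<\eta_1\le1/(8\widetilde M)$ and*

$$(3+nc)\gamma<\alpha<1-(nc/2+1)\gamma,\qquad b>(nc+\zeta c+3)\gamma.$$

*Then*

$$\mathbb E\big[\mathcal E(f_{T+1})-\mathcal E(f_P^\phi)\big]=O\big(T^{-\min\{\theta,\ \nu c\gamma\}}\big).$$

(ii) *In cases* (II) *and* (III), *let $\lambda_1\ge\widetilde M|\phi'(0)|$, $0<\eta_1\le1/(\widetilde M(M_0+2N_1)+\lambda_1)$ and*

$$\gamma\max\{p(2nc+4)+1,\ (p+1)(1+nc)+p\}<\alpha<1-(p+1)(nc/2+1)\gamma,$$

$$b>[(3p+1)(nc/2+1)+\zeta c+1]\gamma.$$

*Then*

$$\mathbb E\big[\mathcal E(f_{T+1})-\mathcal E(f_P^\phi)\big]=O\big(T^{-\min\{\theta/2-p(nc/2+1)\gamma,\ \nu c\gamma\}}\big).$$

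The upper bounds on $\gamma$ listed in [17] say exactly that these intervals for $\alpha$ are nonempty. We shall obtain the stronger exponent of (i) in (ii) as well. Theorem 1 also permits better parameter choices.

**Corollary 1.** *Suppose that Assumptions 1–3, one of* (I)–(III), *and* (5) *hold. Choose*

$$0<\beta<\frac1{(2p+2)\nu+(2p+1)n},\qquad\gamma=(\nu+n)\beta,\qquad\alpha=2p\gamma+\nu\beta.$$

*If $b\ge(p+1)\gamma+(\zeta+\nu)\beta$, then $\mathbb E[\mathcal E(f_{T+1})-\mathcal E(f_P^\phi)]=O(T^{-\nu\beta}\log T)$.*

**Table 1.** Decay exponents of the excess generalization error for large $b$. Corollary 1 gives every exponent smaller than the entry in the last column.

| Loss and case | [17] | Corollary 1 |
|---|---|---|
| $\phi_{ls}$ or $\phi_2$, case (I) | $\dfrac{4s}{22s+11n}$ | $\dfrac{2s}{8s+3n}$ |
| $(1-u)_+^q$ with $q>2$, case (II) | $\dfrac{2s}{10qs+(15q-10)n}$ | $\dfrac{s}{2qs+(2q-1)n}$ |
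| Hinge or generalized DWD, case (III) with $\xi_2=0$ | $\dfrac{2\xi_1}{10\xi_1+7n}$ | $\dfrac{\xi_1}{2\xi_1+n}$ |

## §4 Proofs of main results

Sections 4.1–4.4 work under the hypotheses of Theorem 1. Conditions (I)–(III) are used only in Lemma 3. Write $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the norm and inner product of $\mathcal H_{\sigma_t}$, and define

$$F_t(f)=\mathcal E(f)-\mathcal E(f_P^\phi)+\frac{\lambda_t}2\|f\|_t^2,\qquad B_t=\{f\in\mathcal H_{\sigma_t}:\|f\|_t\le t^\gamma\}.$$

### 4.1 Preliminary lemmas

The first lemma takes the place of the variancing and drift errors. Its norm inequality is known from [9].

**Lemma 1 (Monotonicity).** *For $f\in\mathcal H_{\sigma_t}$,*

$$\|f\|_{t+1}^2\le(1+1/t)^{n\beta}\|f\|_t^2\qquad\text{and}\qquad F_{t+1}(f)\le F_t(f).$$

*Moreover, $B_t\subset B_{t+1}$.*

*Proof.* The right side of (2) is nondecreasing in $\sigma$, so $t^{-n\beta}\|f\|_t^2$ is nonincreasing in $t$. Since $n\beta\le\gamma$, the same is true of $\lambda_t\|f\|_t^2$ and of $t^{-2\gamma}\|f\|_t^2$. □

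**Lemma 2 (Error from non-identical sampling).** *For all $f\in B_t$, we have $|\mathcal E^{(t)}(f)-\mathcal E(f)|\le Ct^{-\mu}$.*

*Proof.* We have

$$\|K_\sigma(x,\cdot)-K_\sigma(y,\cdot)\|_\sigma^2=2-2K_\sigma(x,y)\le\min\{2,|x-y|^2/\sigma^2\}\le2(|x-y|/\sigma)^{2\zeta}.\tag{8}$$

The reproducing property then gives $\|f\|_{C^\zeta}\le Ct^{\gamma+\zeta\beta}$. The loss is $N_1t^{p\gamma}$-Lipschitz on $[-t^\gamma,t^\gamma]$, so $\|\phi(\pm f)\|_{C^\zeta}\le Ct^{(p+1)\gamma+\zeta\beta}$.

The functions $\bar p$ and $\bar q$ are the $P_x$-integrals of the bounded Lipschitz functions $w(a,r)I(a=\pm1)$. They therefore belong to $C^\zeta(\mathcal X)$ by Assumption 2. The Hölder norm is submultiplicative, so Assumption 1, applied to the integrand in (1), gives the bound $Ct^{(p+1)\gamma+\zeta\beta-b}\le Ct^{-\mu}$. □

**Lemma 3 (Approximation error).** *For every small $\sigma>0$ there is $g\in\mathcal H_\sigma$ with*

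$$\|g\|_\sigma^2\le C\sigma^{-n}\qquad\text{and}\qquad\mathcal E(g)-\mathcal E(f_P^\phi)\le C\sigma^\nu.$$

*Proof.* In cases (I) and (II), the extension $\tilde f$ and the integer $\ell$ are given. In case (III), take $\ell=1$ and $\tilde f=f_P^\phi\circ\pi$, with $\pi$ defined as follows. For $y\in\mathcal X$, put $\pi(y)=y$. For $y\notin\mathcal X$, let $\pi(y)$ be the first term of a fixed dense sequence in $\mathcal X$ that lies within $2\operatorname{dist}(y,\mathcal X)$ of $y$. Then $\pi$ is measurable, and $|\pi(y)-x|\le3|y-x|$ for all $x\in\mathcal X$.

Let $f^\circ$ equal $\tilde f$ at points within distance 1 of $\mathcal X$, and zero elsewhere. In every case $f^\circ$ is bounded and square integrable. With $Y$ a standard Gaussian vector in $\mathbb R^n$, define

$$g(x)=\sum_{i=1}^\ell(-1)^{i-1}\binom\ell i\,\mathbb Ef^\circ(x+i\sigma Y).$$

This function is continuous, $|g|\le2^\ell\sup|\tilde f|$, and $|\hat g(\omega)|\le2^\ell e^{-\sigma^2|\omega|^2/2}|\widehat{f^\circ}(\omega)|$. The norm bound follows from (2) and Plancherel's theorem.

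For $x\in\mathcal X$, the cutoff affects the values at $x+i\sigma Y$ only when $\ell\sigma|Y|>1$. By Markov's inequality, this event has probability at most $C\sigma^\nu$. Hence

$$|g(x)-f_P^\phi(x)|\le\psi(x)+C\sigma^\nu,\qquad\psi(x):=\mathbb E\big|\Delta_{\sigma Y}^\ell\tilde f(x)\big|.\tag{9}$$

In cases (I) and (II), with $v=2$ in (I), Minkowski's integral inequality gives

$$\|\psi\|_{L^v}\le C\,\mathbb E|\sigma Y|^s\le C\sigma^s.\tag{10}$$

*Case* (I). We have $\mathcal E(g)-\mathcal E(f_P^\phi)\le\int(\bar p+\bar q)(g-f_P^\phi)^2\,dP_{\mathcal X}$. For $\phi_{ls}$ this is an identity. It then holds for $\phi_2$, because $\phi_2\le\phi_{ls}$ with equality at $\pm f_P^\phi(x)\in[-1,1]$. By (9), (10) and the bounded density, the integral is at most $C\sigma^{2s}$.

In the other two cases, $g$ and $f_P^\phi$ are uniformly bounded and $\phi$ is Lipschitz on bounded intervals. By (1) and (9), it suffices to prove $\int\psi\,dP_{\mathcal X}\le C\sigma^\nu$.

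*Case* (II). This follows from (10) and Hölder's inequality.

*Case* (III). For $x\in\mathcal X$, we have $|\tilde f(x+\sigma Y)-\tilde f(x)|<\varepsilon$ unless $3\sigma|Y|\ge\mathcal N_\varepsilon(x)$. Since $\mathbb Ee^{|Y|^2/4}<\infty$, Markov's inequality gives

$$\psi(x)\le\varepsilon+C\exp\{-\mathcal N_\varepsilon(x)^2/(6\sigma)^2\}.$$

Apply Assumption 4 with $h=6\sigma$ and $\varepsilon=\sigma^\nu$. Since $\xi_1-\nu\xi_2=\nu$, we get $\int\psi\,dP_{\mathcal X}\le C\sigma^\nu$. □

### 4.2 Bounding the learning sequence

**Lemma 4.** *For every $t$, we have $f_t\in B_t$.*

*Proof.* Clearly $f_1\in B_1$. Suppose that $f_t\in B_t$, and put $K=K_{\sigma_t}(x_t,\cdot)$. By (4), we can write $\phi'_-(a_tf_t(x_t))=\phi'(0)+d\,a_tf_t(x_t)$ with $0\le d\le Lt^{p\gamma}$. Then (3) becomes

$$f_{t+1}=\big[(1-\eta_t\lambda_t)f_t-\eta_tw_td\,\langle f_t,K\rangle_tK\big]-\eta_tw_ta_t\phi'(0)K.$$

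The bracket multiplies the component of $f_t$ along the unit vector $K$ by $1-\eta_t\lambda_t-\eta_tw_td$, and the orthogonal component by $1-\eta_t\lambda_t$. By (5) and $\alpha\ge p\gamma$, both factors lie in $[0,1-\eta_t\lambda_t]$. Also $w_t|\phi'(0)|\le\lambda_1$. Therefore

$$\|f_{t+1}\|_t\le(1-\eta_t\lambda_t)t^\gamma+\eta_t\lambda_1=t^\gamma,$$

and $f_{t+1}\in B_t\subset B_{t+1}$. □

### 4.3 One-step iteration

**Lemma 5.** *There is $C_0>0$ such that, for every $t$ and every $B_t$-valued function $g$ of $z_1,\dots,z_{t-1}$,*

$$\frac1{2\eta_t}\mathbb E\|f_{t+1}-g\|_t^2\le\frac{1-\eta_t\lambda_t}{2\eta_t}\mathbb E\|f_t-g\|_t^2-\mathbb E[F_t(f_t)-F_t(g)]+C_0t^{-\mu}.$$

*Proof.* Expanding the square gives

$$\frac1{2\eta_t}\|f_{t+1}-g\|_t^2=\frac1{2\eta_t}\|f_t-g\|_t^2-\langle G_t,f_t-g\rangle_t+\frac{\eta_t}2\|G_t\|_t^2.$$

By Lemma 4, $\|G_t\|_t\le\widetilde MN_1t^{p\gamma}+\lambda_1$, so the last term is at most $Ct^{2p\gamma-\alpha}\le Ct^{-\mu}$. The reproducing property and the convexity of $\phi$ give

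$$\langle G_t,f_t-g\rangle_t\ge w_t\big[\phi(a_tf_t(x_t))-\phi(a_tg(x_t))\big]+\frac{\lambda_t}2\big(\|f_t\|_t^2-\|g\|_t^2+\|f_t-g\|_t^2\big).$$

Given $z_1,\dots,z_{t-1}$, the first term on the right has mean $\mathcal E^{(t)}(f_t)-\mathcal E^{(t)}(g)$. By Lemma 2, this is at least $\mathcal E(f_t)-\mathcal E(g)-Ct^{-\mu}$. Substitute and take expectations. □

### 4.4 Sample error

**Proposition 1.** *For all large $T$, with $m=\lceil T/2\rceil$, every deterministic $g_0\in B_m$ satisfies*

$$\mathbb EF_T(f_T)\le F_m(g_0)+C_0m^{-\mu}(3+\log T).$$

*Proof.* Put

$$e_t=\mathbb EF_t(f_t),\qquad\delta=C_0m^{-\mu},\qquad\kappa=\exp\{2/T-\eta_{T+1}\lambda_{T+1}\}.$$

Since $\alpha+\gamma<1$, we have $\kappa\le\exp\{-\frac12\eta_1\lambda_1T^{-\alpha-\gamma}\}<1$ for large $T$. In particular, $\kappa^{T-m}$ decays faster than every power of $T$. For $m\le k\le T$, define the weighted suffix averages

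$$S_k=\frac1{W_k}\sum_{t=k}^T\kappa^{T-t}e_t,\qquad W_k=\sum_{t=k}^T\kappa^{T-t}\ge1.$$

Fix such a $k$, and let $g\in B_k$ depend only on $z_1,\dots,z_{k-1}$. For $t\ge k$, set

$$U_t=\frac{1-\eta_t\lambda_t}{2\eta_t}\,\mathbb E\|f_t-g\|_t^2\ge0.$$

For $k\le t\le T$, Lemma 1 and $\alpha+n\beta<1$ give

$$U_{t+1}\le(1-\eta_{t+1}\lambda_{t+1})\Big(1+\frac1t\Big)^{\alpha+n\beta}\,\frac{\mathbb E\|f_{t+1}-g\|_t^2}{2\eta_t}\le\kappa\,\frac{\mathbb E\|f_{t+1}-g\|_t^2}{2\eta_t}.$$

Lemma 1 also gives $g\in B_t$ and $F_t(g)\le F_k(g)$. Hence, by Lemma 5,

$$e_t-\mathbb EF_k(g)-\delta\le U_t-\kappa^{-1}U_{t+1}.$$

Multiply by $\kappa^{T-t}$ and sum over $k\le t\le T$. The right side telescopes to at most $\kappa^{T-k}U_k$. Dividing by $W_k\ge1$, we obtain

$$S_k\le\mathbb EF_k(g)+\delta+\kappa^{T-k}U_k.\tag{11}$$

We use (11) in two ways. First take $k=m$ and $g=g_0$. Since $U_m\le2m^{2\gamma}/\eta_m$ grows only polynomially, for large $T$ we get

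$$S_m\le F_m(g_0)+2\delta.\tag{12}$$

Next take $m\le k<T$ and $g=f_k$, which is allowed by Lemma 4. Then $U_k=0$, so $S_k\le e_k+\delta$. By the definition of the averages,

$$W_{k+1}(S_{k+1}-S_k)=\kappa^{T-k}(S_k-e_k)\le\kappa^{T-k}\delta.$$

Since $W_{k+1}\ge(T-k)\kappa^{T-k}$, it follows that $S_{k+1}\le S_k+\delta/(T-k)$. Summing over $k$ yields

$$e_T=S_T\le S_m+\delta(1+\log T).$$

Combining this with (12) proves the proposition. □

### 4.5 Convergence rates

*Proof of Theorem 1.* Let $g_0$ be the function from Lemma 3 with $\sigma=\sigma_m$, where $m=\lceil T/2\rceil$. For large $T$ we have $\|g_0\|_m\le Cm^{n\beta/2}\le m^\gamma$, so $g_0\in B_m$. Since $\gamma-n\beta=\nu\beta$,

$$F_m(g_0)\le C(m^{-\nu\beta}+m^{n\beta-\gamma})\le CT^{-\nu\beta}.$$

Proposition 1 now gives

$$\mathbb E[\mathcal E(f_T)-\mathcal E(f_P^\phi)]\le\mathbb EF_T(f_T)\le C(T^{-\nu\beta}+T^{-\mu}\log T).$$

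Replace $T$ by $T+1$. □

*Proof of Theorem 2.* Condition (5) holds with $L=2$ in (i) and with $L=M_0+2N_1$ in (ii). In both parts, the inequalities imposed on $\alpha$ and $b$ make all four entries of (7) positive. Positivity of the first entry gives $\alpha+\gamma<1$. Comparing the third and fourth entries with (6) gives $\mu\ge\theta+\gamma$.

Theorem 1 therefore applies, and $T^{-\mu}\log T=O(T^{-\theta})$. So the excess error is $O(T^{-\min\{\theta,\nu c\gamma\}})$ in all three cases. This is (i), and it implies (ii) because $\theta>0$. □

*Proof of Corollary 1.* The choices give $\alpha+\gamma=((2p+2)\nu+(2p+1)n)\beta<1$ and $\mu=\nu\beta$. Apply Theorem 1. □

## §5 Discussion

The changing kernel has two effects in the proof above. It increases squared distances by a factor $1+O(1/t)$, which the contraction $1-\eta_t\lambda_t$ absorbs. It also changes the regularized error, but under the given schedule this change is never an increase. For this reason no moving reference function is needed.

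It remains to justify the last sentence of Remark 1. Take $n=1$, $\varrho=1/2$, $\phi=\phi_{ls}$ and identically distributed observations. Given $f_0\in C^\zeta(\mathcal X)$ with $0\le f_0\le1/2$, let $R\in\{1,3\}$ satisfy $P(R=3\mid x,a)=\frac12+af_0(x)$. Then Assumptions 1–3 hold with any $b$, the target is $f_0$, and

$$\mathcal E(f)-\mathcal E(f_P^\phi)=4\|f-f_0\|_{L^2(P_{\mathcal X})}^2.$$

Fix $s=1/2$ and parameters allowed by the relevant part of Theorem 2, with $b$ large. The asserted decay exponent is then positive and independent of $\zeta$ and $v$. Also $\beta<\gamma<1/4$, and Lemma 4 applies because it does not use (I)–(III).

**Example 1 (Case (I) without the density condition).** Let $\mathcal X=[0,1]$ and $f_0(x)=x^\zeta/2$, where $0<\zeta\le1/2$. The extension of $f_0$ by zero has bounded variation, so it lies in $\mathrm{Lip}^*(1/2,L^2)$. Let $P_{\mathcal X}$ have mass $1/2$ at $0$, with the remaining mass placed at the points $2^{-j}$, $j\ge1$, in proportion to $j^{-2}$.

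By Lemma 4 and (8), $f_T$ is Lipschitz with constant $T^{\gamma+\beta}\le T$. Choose $x=2^{-j}$ with $1/(32T^2)<x\le1/(16T^2)$. Then

$$|f_T(x)-f_T(0)|\le Tx\le x^\zeta/4,\qquad f_0(x)-f_0(0)=x^\zeta/2.$$

Thus $|f_T-f_0|\ge x^\zeta/8$ at $0$ or at $x$, and the excess error is at least $C^{-1}T^{-4\zeta}(\log T)^{-2}$. For small $\zeta$, this contradicts the asserted rate.

**Example 2 (Case (II) on an unbounded set without square integrability).** Let $v\ge8$, $\mathcal X=[1,\infty)$ and $f_0(x)=\frac12\max\{1,|x|\}^{-2/v}$. Both $f_0$ and $f_0'$ lie in $L^v(\mathbb R)$, so $f_0\in\mathrm{Lip}^*(1/2,L^v)$. Let $P_{\mathcal X}$ have density $v^{-1}x^{-1-1/v}$, which lies in $L^{v'}$.

By (2) and Lemma 4, $\int_{\mathcal X}f_T^2\,dx\le CT^{2\gamma}=o(T)$. On $J=[T^2,2T^2]$ we have $\int_Jf_0^2\,dx\ge C^{-1}T^{2-8/v}$, where $2-8/v\ge1$. Hence $\int_J(f_T-f_0)^2\,dx\ge C^{-1}T^{2-8/v}$ for large $T$. The density on $J$ is at least $C^{-1}T^{-2-2/v}$, so the excess error is at least $C^{-1}T^{-10/v}$. For large $v$, this contradicts the asserted rate.

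We do not claim that the exponents in Corollary 1 are optimal. For $p>0$ the proof uses a worst-case bound on $\|G_t\|_t$, and a bound on its second moment may give faster rates.
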